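# The Dimension Threshold for Scaling Average-Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scalable versions of average-linkage give up accuracy: they merge clusters that are only within some factor of the closest pair. This paper determines when that sacrifice is needed in Euclidean space. For $n$ points in $\mathbb R^d$ and approximation factor $1+\epsilon$, the answer is governed by $\kappa=d\cdot\min\{d,1/\epsilon\}$.

We give a deterministic algorithm running in time $2^{O(\kappa)}n^{1+o(1)}$ for every $\epsilon\ge 2^{-\mathrm{polylog}\,n}$. Under the Orthogonal Vectors Hypothesis, time $n^{3/2-o(1)}$ is necessary once $\epsilon=o(1)$ and $\kappa=\omega(\log n)$. At machine precision, the threshold for almost linear time is therefore dimension $\Theta(\sqrt{\log n})$. This is far below the dimension at which finding the first merge becomes hard. Behind both results is an unconditional geometric fact: the largest number of clusters that average-linkage can crowd into one place is $2^{\Theta(d^2)}$.

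**Keywords:** Hierarchical Clustering, Average-linkage, Cluster Embeddings, Fine-Grained Complexity

## 1. Introduction

Average-linkage builds a hierarchy on $n$ points. It starts from singletons and repeatedly merges the two clusters with the smallest average distance. Standard implementations take quadratic time (Müllner, 2013).

**Scalability and Accuracy:** Faster algorithms relax the merge rule. Abboud et al. (2019) allow merges within a factor $1+\epsilon$ of the best, and use hashing to save a power of $n$ that vanishes with $\epsilon$. Lavastida et al. (2021) represent a cluster by its centroid and one further number. This sparse cluster embedding has constant distortion, and gives time $\tilde O(dn^{1+\rho})$ with a constant approximation factor that grows as $\rho\to0$.

The usual justification for relaxing the rule is that the first merge is a closest pair problem. That justification applies only in dimension $\Omega(\log n)$, because a closest pair can be found in time $2^{O(d)}n\log n$ (Bentley and Shamos, 1976).

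**Research Challenges:** For which dimensions and accuracies can average-linkage be run in almost linear time, meaning $n^{1+o(1)}$? Is the whole hierarchy harder than its first merge? We know of no published subquadratic algorithm with factor $1+1/\mathrm{poly}(n)$, even in the plane. We also know of no polynomial hardness result in dimension $o(\log n)$.

**Results:** Let $\kappa=d\cdot\min\{d,1/\epsilon\}$. As in Lavastida et al. (2021), inputs have polynomially bounded aspect ratio.

- A $(1+\epsilon)$-approximate hierarchy can be computed deterministically in time $2^{O(d^2)}n\log^{O(d)}(n/\epsilon)$, and also in time $2^{O(d/\epsilon)}n\log^{O(1)}n$ (Theorem 5). This is almost linear whenever $\kappa=o(\log n)$ and $\epsilon\ge2^{-\mathrm{polylog}\,n}$.
- Approximate closest pair in high dimension reduces to average-linkage with $\kappa=O(\log n)$ (Theorem 7). In particular it reduces to average-linkage in dimension $O(\sqrt{\log n})$. Under the Orthogonal Vectors Hypothesis, time $n^{3/2-o(1)}$ is needed whenever $\epsilon=o(1)$ and $\kappa=\omega(\log n)$ (Corollary 8).
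- Cut an average-linkage tree at any height $t$. A ball of radius $t$ contains the centroids of at most $2^{O(d^2)}$ clusters, and some inputs attain $2^{\Omega(d^2)}$ (Theorem 2).

Thus for $\sqrt{\log n}\ll d\ll\log n$ the first merge takes almost linear time, while the hierarchy conditionally does not.

**Technique - Looking Past the Centroid:** The average distance has no packing property. Any number of slightly perturbed copies of $\{0,1\}\subset\mathbb R$ have pairwise average distance about $1/2$. A packing bound must therefore use the history of the clusters. We use an entropy argument to show that wherever crowding increases, many clusters are closer to themselves than to each other by a factor $1-\Omega(1/d)$. An exact cluster embedding into Hilbert space then bounds the number of such clusters.

For the lower bound, we show that average distances at relative accuracy $1/d$ depend on covariance matrices, which have order $d^2$ entries. We build inputs on which every sufficiently accurate run assembles $2^{\Omega(d^2)}$ interleaved clusters, with nearly the same centroid and with covariances of our choice.

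**Paper Organization:** Section 2 has definitions and cited tools. Section 3 proves the packing bound, Section 4 gives the algorithm, and Section 5 gives the reduction. Appendices A and B contain the remaining proofs for Sections 4 and 5.

**Related Work:** Krznaric and Levcopoulos (2002) gave fast algorithms for complete-linkage in fixed dimension. Bateni et al. (2025) gave approximate low-dimensional algorithms for centroid and Ward's linkage. They rely on a packing property of the linkage function, which the example above rules out for average-linkage.

For average-linkage on sparse similarity graphs, see the algorithms of Dhulipala et al. (2021) and the lower bounds of Bateni et al. (2024). Abboud et al. (2020) proved hardness in planar graph metrics through a closest pair problem on sets. Our reduction also ends with a closest pair of sets. Its main difficulty is making those sets form in a small number of Euclidean dimensions.

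The embedding in Section 3 is due to Schoenberg (1938) and underlies the energy distance (Székely and Rizzo, 2013). We evaluate distance sums by the fast multipole method (Greengard and Rokhlin, 1987). Refreshing a cluster only after it grows by a fixed factor follows Abboud et al. (2019) and Dhulipala et al. (2021). The random parities in Section 5 come from Kushilevitz et al. (2000).

## 2. Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For finite nonempty $A,B\subset\mathbb R^d$ let
$$\mathrm{Avg}(A,B)=\frac1{|A||B|}\sum_{x\in A,\,y\in B}\|x-y\|.$$
We use this formula also when $A=B$, and write $\mathrm{Avg}(A,y)$ when $B=\{y\}$. Let $\mu(A)$ be the centroid and $\mathrm{Dev}(A)=\mathrm{Avg}(A,\mu(A))$. Then
$$\|\mu(A)-\mu(B)\|\le \mathrm{Avg}(A,B),\qquad \mathrm{Dev}(A)\le2\,\mathrm{Avg}(A,B),\qquad \mathrm{Dev}(A)\le \mathrm{Avg}(A,A).\tag{1}$$
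The first two inequalities are from Lavastida et al. (2021, Lemmas 24–26), and the third is convexity. For disjoint $A,B$, the triangle inequality gives
$$|\mathrm{Avg}(A\cup B,y)-\mathrm{Avg}(A,y)|\le\tfrac{|B|}{|A|+|B|}\,\mathrm{Avg}(A,B).\tag{2}$$
A ball of radius $Rr$ can be covered by $(1+2R)^d$ balls of radius $r$.

**Approximate Average-Linkage:** The *separation* of a clustering is the least average distance between two distinct clusters, or $\infty$ if there is only one cluster. No merge decreases it, because $\mathrm{Avg}(A\cup B,X)$ is a weighted mean of $\mathrm{Avg}(A,X)$ and $\mathrm{Avg}(B,X)$. The *value* of merging $A$ and $B$ is $\mathrm{Avg}(A,B)$.

A *$(1+\epsilon)$-run* is a sequence of $n-1$ merges, starting from singletons, each of value at most $1+\epsilon$ times the current separation. Exact average-linkage is the case $\epsilon=0$. Given a run, $\mathcal C_t$ denotes its first clustering with separation at least $t$.

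**Closest Pair:** In *$\theta$-gap closest pair* the input is $z_1,\dots,z_N\in\{0,1\}^m$ and $\alpha\ge1$. One must distinguish the case that some pair has Hamming distance at most $\alpha$ from the case that all pairs have distance more than $(1+\theta)\alpha$.

The Orthogonal Vectors Hypothesis (OVH) says that for each $\delta>0$ there is a $c$ such that no randomized $O(N^{2-\delta})$ time algorithm detects an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{c\log N}$.

**Theorem 1 (Karthik C. S. and Manurangsi, 2019, Theorem 1.5 and Section 7)** *Assume OVH. For each $\delta>0$ there is a $\theta>0$ such that $\theta$-gap closest pair with $m=O_\delta(\log N)$ has no $O(N^{3/2-\delta})$ time algorithm.*

Their introduction states this under the Strong Exponential Time Hypothesis, but the reduction starts from orthogonal vectors, through Rubinstein (2018). We assume only OVH, since refutations of the Exponential Time Hypothesis have been announced (see the remark in Bartlmae, 2026).

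**Probabilistic Tools:** We use the following standard facts. All constants in them are absolute.

- *Dudley's inequality* (Vershynin, 2018, §8.1). For a standard Gaussian vector $\xi$ and a finite set $V\ni0$, we have $\mathbb E\max_{v\in V}|\langle\xi,v\rangle|=O\big(\int_0^\infty\sqrt{\log\mathcal N(u)}\,du\big)$. Here $\mathcal N(u)$ is the number of balls of radius $u$ needed to cover $V$.
- *Sudakov's inequality and its dual* (Ledoux and Talagrand, 1991, §3.3). Let $U$ be a compact symmetric convex set, $\|x\|_U=\max_{v\in U}\langle x,v\rangle$ and $W=\mathbb E\|\xi\|_U$. Then $U$ is covered by $2^{O(W^2/r^2)}$ Euclidean balls of radius $r$. Each such ball is covered by $2^{O(r^2W^2/s^2)}$ sets of $\|\cdot\|_U$-diameter at most $s$.
- *Bonami's lemma* (O'Donnell, 2014, §9.1). A polynomial $R$ of degree at most $k$ in independent uniform signs has $\mathbb ER^4\le9^k(\mathbb ER^2)^2$.
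- *The Hanson–Wright inequality* (Vershynin, 2018, §6.2). If $x$ has independent centered entries in $[-2,2]$, then $x^\top Qx$ deviates from its mean by more than $u$ with probability at most $2\exp(-\Omega(\min\{u^2/\|Q\|_F^2,\ u/\|Q\|_{op}\}))$.
- *Random sign matrices* (Vershynin, 2018, §4.4). A uniform $d'\times D$ sign matrix with $D\le d'$ has operator norm at most $C_0\sqrt{d'}$ with probability at least $1-2e^{-d'}$.

**Technical Assumptions:** Input distances lie in $[1,\Delta]$ with $\Delta=\mathrm{poly}(n)$. Running times count arithmetic operations, square roots and comparisons.

## 3. Cluster Embeddings and a Packing Bound

For a fixed run, let $K(t)$ be the largest number of clusters of $\mathcal C_t$ whose centroids lie in one ball of radius $t$.

**Theorem 2** *There is an absolute constant $c_0>0$ such that every $(1+\epsilon)$-run in $\mathbb R^d$ with $\epsilon\le c_0/d$ has $K(t)\le2^{O(d^2)}$ for all $t$. For all large $d$, some exact run in $\mathbb R^d$ has $K(t)\ge2^{\Omega(d^2)}$ for some $t$.*

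We prove the upper bound here and the lower bound in Section 5. The first step counts the distinguishable shapes that a cluster near a given point can have.

**Lemma 3** *Let $o\in\mathbb R^d$, $t>0$ and $\eta\in(0,1]$. Let $\mathcal F$ be a finite family of finite sets, each with $\mathrm{Avg}(A,o)\le12t$. Either of the following conditions implies $|\mathcal F|\le2^{O(d/\eta)}$.*

*(a) All distinct $A,B\in\mathcal F$ satisfy $2\,\mathrm{Avg}(A,B)-\mathrm{Avg}(A,A)-\mathrm{Avg}(B,B)\ge\eta t$.*

*(b) For all distinct $A,B\in\mathcal F$ there is a $y$ with $|\mathrm{Avg}(A,y)-\mathrm{Avg}(B,y)|>\eta(t+\|y-o\|)$.*

**Proof** Take $o=0$ and $t=1$. Let $Y$ be a finite set containing $0$, all points of all members of $\mathcal F$, and the witnesses $y$ in (b). By Schoenberg (1938), there is a map $\Phi$ from $Y$ to a Euclidean space with $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|$ and $\Phi(0)=0$. Embed a cluster $A$ as the mean $\Phi(A)$ of the images of its points. Expanding the square gives
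$$\mathrm{Avg}(A,B)=\mathrm{Avg}(A,0)+\mathrm{Avg}(B,0)-2\langle\Phi(A),\Phi(B)\rangle.\tag{3}$$

Let $U$ be the convex hull of the vectors $\pm\Phi(y)/(1+\|y\|)$ for $y\in Y$. Then $\Phi(A)\in13U$ for all $A\in\mathcal F$.

The image of $\{y\in Y:\|y\|\le R\}$ is covered by $(1+2R/u^2)^d$ balls of radius $u$, and by one ball if $u\ge\sqrt R$. Dudley's inequality gives $\mathbb E\max_{\|y\|\le R}|\langle\xi,\Phi(y)\rangle|=O(\sqrt{dR})$. Summing over dyadic shells,
$$\mathbb E\|\xi\|_U\le\sum_{k\ge0}O\big(2^{-k}\sqrt{d2^k}\big)=O(\sqrt d).$$
By Sudakov's inequality, $13U$ is covered by $2^{O(d/\eta)}$ balls of radius $\sqrt\eta/4$.

By (3), the expression in (a) equals $2\|\Phi(A)-\Phi(B)\|^2$. This is at most $\eta/2$ within one ball, so under (a) each ball holds at most one member of $\mathcal F$.

For (b), use the dual inequality to split each ball into $2^{O(d/\eta)}$ parts of $\|\cdot\|_U$-diameter at most $\eta/4$. Split the range $[0,12]$ of $\mathrm{Avg}(\cdot,0)$ into $O(1/\eta)$ intervals of length $\eta/2$. If $A$ and $B$ share a part and an interval, then (3) gives, for all $y\in Y$,
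$$|\mathrm{Avg}(A,y)-\mathrm{Avg}(B,y)|\le\eta/2+2(1+\|y\|)\eta/4\le\eta(1+\|y\|).$$
Under (b) this forces $A=B$. ∎

The second step uses the history of a cluster.

**Lemma 4** *In a $(1+\epsilon)$-run let $s'<s$ and $A\in\mathcal C_s$. Let $\pi$ be the probability that two independent uniform points of $A$ lie in the same cluster of $\mathcal C_{s'}$. Then $\mathrm{Avg}(A,A)\le(1+\epsilon)(s-\pi(s-s'))$.*

**Proof** Group the pairs of distinct points of $A$ by the merge that joins them. The mean distance in a group is the value of that merge. This value is at most $(1+\epsilon)s$, and at most $(1+\epsilon)s'$ if the merge precedes $\mathcal C_{s'}$. Pairs of equal points contribute zero. ∎

**Proof** [Upper bound in Theorem 2] Set $c_0=e^{-12}/4$. For $t\le1$ the clusters are singletons and $K(t)\le3^d$. It therefore suffices to bound $K=K(t)$ under the assumption $K(t/2)\le K$.

Take $K$ clusters of $\mathcal C_t$ with centroids within $t$ of a point $o$. Choose one of them uniformly, and then a uniform point $x$ in it. By (1) and Lemma 4 these clusters have deviation at most $2t$, so $\mathbb E\|x-o\|\le3t$.

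For $s\le t$, let $X_s$ be the cluster of $\mathcal C_s$ containing $x$. Given $X_s$, the point $x$ is uniform in $X_s$. Hence
$$\mathbb E\|\mu(X_s)-o\|\le\mathbb E\,\mathrm{Avg}(X_s,o)\le3t.$$

Let $H$ denote entropy in nats, so that $H(X_t)=\ln K$. The positive integer $J=1+\lfloor\|\mu(X_{t/2})-o\|/t\rfloor$ has mean at most $4$, and thus entropy at most $\ln(4e)$. Given $J$, there are at most $(1+4J)^dK(t/2)$ possibilities for $X_{t/2}$. By concavity,
$$H(X_{t/2})\le\ln(4e)+d\ln17+\ln K\le H(X_t)+6d.$$
Cut $[t/2,t]$ into $d$ equal intervals. Earlier clusters determine later ones, so by the chain rule one interval $[s',s]$ has $H(X_{s'}\mid X_s)\le6$.

Call a possible value $A$ of $X_s$ *good* if $H(X_{s'}\mid X_s=A)\le12$ and $\mathrm{Avg}(A,o)\le12t$. By Markov's inequality, $X_s$ is good with probability at least $1/4$. Each value has probability at most $1/K$, so there are at least $K/4$ good clusters.

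Every distribution satisfies $\sum p_i^2\ge\exp(\sum p_i\ln p_i)$. So Lemma 4 applies to each good $A$ with $\pi\ge e^{-12}$, and gives
$$\mathrm{Avg}(A,A)\le s+\epsilon t-e^{-12}t/(2d)\le s-c_0t/d.$$
Distinct clusters of $\mathcal C_s$ have average distance at least $s$. The good clusters therefore satisfy Lemma 3(a) with $\eta=2c_0/d$, and $K/4\le2^{O(d^2)}$. ∎

## 4. Fast Average-Linkage Below the Threshold

**Theorem 5** *For every $\epsilon\in(0,1]$, a $(1+\epsilon)$-run on $n$ points in $\mathbb R^d$ can be computed deterministically in time*
$$n\cdot\min\Big\{2^{O(d^2)}\log^{O(d)}(n/\epsilon),\ \ 2^{O(d/\epsilon)}\log^{O(1)}n\Big\}.$$

Since $d\log L\le d^2+\log^2L$, this is at most $n\cdot2^{O(\kappa+(\log\log(n/\epsilon))^2)}$. If at every step of the exact run the best pair beats all others by a factor greater than $1+\epsilon$, then the output is the exact run.

The algorithm works in phases $h=1,2,4,\dots$. During phase $h$ it keeps estimates of $\mathrm{Avg}(A,B)$ for some pairs of current clusters, subject to two requirements.

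- (E1) Every estimate has error at most $\epsilon h/4$.
- (E2) Every pair with $\mathrm{Avg}(A,B)\le3h$ has an estimate.

**Algorithm 1** Phased Average-Linkage

```
start from singleton clusters
for h = 1, 2, 4, ... until one cluster remains do
    set up estimates satisfying (E1) and (E2)
    while some estimate is at most 2.5h do
        merge a pair with the smallest estimate
        restore (E1) and (E2)
    end while
end for
```

**Lemma 6** *Algorithm 1 produces a $(1+\epsilon)$-run in $O(\log n)$ phases. In phase $h$ the separation is at least $h$ and every merge has value at most $3h$.*

**Proof** When phase $h$ ends, (E1) and (E2) show that the separation exceeds $2h$. This gives the bounds on the separation and on the number of phases. A merged pair has average distance at most $2.75h$, so the closest pair has an estimate too. The merged pair is therefore within $\epsilon h/2$ of the separation, which is at least $h$. ∎

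There are two ways to maintain the estimates, one for each bound in Theorem 5.

**High Accuracy:** By Theorem 2 each cluster has few neighbors, so we evaluate the distance to each of them. See Appendix A.1.

**Moderate Accuracy:** When $\epsilon\gg1/d$ there may be too many neighbors to list. By Lemma 3(b), however, they have only $2^{O(d/\epsilon)}$ distinguishable shapes. We keep one estimate for each pair of shapes. See Appendix A.2.

## 5. Hardness Above the Threshold

**Theorem 7** *For all $\theta,\gamma>0$ there are $C,c,j_0>0$ such that the following holds for all large $N$ and all integers $j$ with $j_0\le j\le\sqrt{\log N}$. In randomized time $N^{1+\gamma}\mathrm{poly}(m,\log N)$, an instance of $\theta$-gap closest pair can be mapped to at most $N^{1+\gamma}$ points in dimension at most $C\log N/j$, with polynomial aspect ratio. With probability $1-o(1)$, the answer can be read from the tree of any $(1+c/j)$-run on these points, within the same time bound.*

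**Corollary 8** *Assume OVH. For each $\delta>0$ there are $\epsilon_0,\kappa_0>0$ with the following property. Let $d(n)\le n^{o(1)}$ and $0\le\epsilon(n)\le\epsilon_0$ be efficiently computable, with $d\cdot\min\{d,1/\epsilon\}\ge\kappa_0\log n$. Then no algorithm computes a $(1+\epsilon)$-run on $n$ points in $\mathbb R^d$ in time $O(n^{3/2-\delta})$.*

The reduction takes $N$ copies of one template, rotates them according to the input, and places them almost on top of each other. The template is designed so that, at every scale, its pieces prefer their own siblings to all other pieces.

**Choosing the Constants:** Let $\eta=(e^{-1}-e^{-1-\theta})/12<1/30$. Let $\zeta=\eta/C_1$ for a large absolute constant $C_1$, and let $\Lambda=\lceil100/(\eta\zeta^2)\rceil$. We need a gadget with $\Lambda$ times more vectors than dimensions and no short signed sums. Lemmas 9–13 are proved in Appendix B.

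**Lemma 9** *There are an integer $a$ and vectors $u_1,\dots,u_q\in\mathbb R^a$, where $q=\Lambda a$, such that $0.99\le\|u_s\|^2\le1.01$ for all $s$, and every $\{0,\pm1\}$-combination with at least two nonzero coefficients has squared norm at least $1.7$.*

Fix such a gadget and an integer $b$ with $2^b\ge9q$. For a large constant $C'$, put
$$d'=\Big\lceil\frac{C'\log N}{j}\Big\rceil,\qquad\rho=12(q+1)j,\qquad k^*=\big\lceil\log_2(2\rho\sqrt{d'}N^{1/d'})\big\rceil.$$
The constants $j_0$ and $c$ are chosen last. Hidden constants in Lemmas 10–13 and their proofs depend only on $\theta$.

**The Template:** Take the orthogonal sum of $\mathbb R^j$ and $bj$ copies of $\mathbb R^a$, the copies being indexed by $\mathbb Z_b\times[j]$. We define *generators* in blocks $0,\dots,k^*$.

- Block $0$ is the standard basis of $\mathbb R^j$.
- Block $k\ge1$ consists of $2^ku_1,\dots,2^ku_q$ in each of the $j$ copies indexed by $(k\bmod b,\ \cdot)$.

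List the generators block by block as $v_1,\dots,v_T$, where $T=j+qjk^*$. For $\sigma\in\{\pm1\}^T$, with $\sigma_{T+1}=1$, set
$$x(\sigma)=\Big(\sum_{t}\sigma_tv_t,\ \ \sum_t\sigma_t\sigma_{t+1}v_t\Big)\in\mathbb R^D,\qquad D=2(1+ab)j.$$
Since $j^2\le\log N$, we have $D\le d'$ for large $C'$. The second half of $x(\sigma)$ makes the coefficients a simple convolutional code. Its purpose is to break ties between generators of similar length.

**Encoding the Input:** We draw $d'\times D$ sign matrices $G_1,\dots,G_N$, treating the matrix positions independently. For each position, draw:

- a set $I\subseteq[m]$ containing each element independently with probability $(1-e^{-1/\alpha})/2$;
- a uniform sign $s$, and independent signs $s_1,\dots,s_N$ of mean $1/2$.

The entry of $G_i$ at this position is $s\,s_i(-1)^{\sum_{l\in I}z_{i,l}}$. Each $G_i$ is then a uniform sign matrix. For $i\ne i'$, the entries of $G_i-G_{i'}$ are independent and centered, with variance
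$$\beta_{ii'}=2-\tfrac12e^{-\|z_i-z_{i'}\|_1/\alpha}\in[3/2,2].$$

Discard $i$ if $\|G_i\|_{op}>C_0\sqrt{d'}$. Each index is discarded with probability $o(1)$. For the others let
$$Z_i=\frac{\zeta}{\sqrt{d'}}G_i,\qquad L_i=\begin{pmatrix}(I_D-Z_i^\top Z_i)^{1/2}\\ Z_i\end{pmatrix}.$$
Each $L_i$ is a linear isometry. Choose distinct points $p_i\in\rho\cdot\{1,\dots,\lceil N^{1/d'}\rceil\}^{d'}$. Their pairwise distances lie in $[\rho,2^{k^*}]$. The instance is the union of the sets
$$A_i=\{(L_ix(\sigma),\ p_i):\sigma\in\{\pm1\}^T\}.$$

**Distances Between Pieces:** A *level-$g$ piece* of $A_i$ is obtained by fixing $\sigma_{g+1},\dots,\sigma_T$. Two level-$g$ pieces of the same $A_i$ are *siblings* if they differ only in $\sigma_{g+1}$. The *scale* of level $g$ is the block number $k$ of $v_{g+1}$, with $k=k^*+1$ when $g=T$. When discussing level $g$, we measure all lengths in units of $2^k$.

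**Lemma 10** *Let $w$ be the difference between the centroids of two distinct level-$g$ pieces of the same $A_i$. Then $\|w\|^2\le8.08$ for siblings and $\|w\|^2\ge10.76$ otherwise. At scale $0$, $\|w\|^2=8$ for siblings and $\|w\|^2\ge12$ otherwise.*

For a given level $g$, define
$$\Sigma=\sum_{t\le g}v_tv_t^\top,\qquad\Gamma=\Sigma\oplus\Sigma,\qquad\Gamma_i=L_i\Gamma L_i^\top,\qquad M=2\operatorname{tr}\Gamma.$$
The next formula refines the centroid embedding by a covariance term.

**Lemma 11** *Let level $g$ have scale $k\ge1$. There is a number $H_g=\Theta(j)$ such that all level-$g$ pieces $X\subseteq A_i$ and $Y\subseteq A_{i'}$, with centroid difference $w$ and possibly with $i=i'$, satisfy*
$$\mathrm{Avg}(X,Y)^2=H_g+\|w\|^2+\frac{\|\Gamma_i-\Gamma_{i'}\|_F^2}{2M}+O\Big(\frac{1+\|w\|^2}{\sqrt j}\Big).$$

**Lemma 12** *For each level $g$ of scale $k\ge2$ there is a $\lambda_g$ with $2/\eta\le\lambda_g=O(1)$ such that the following holds. With probability $1-o(1)$, for all these levels and all retained $i\neq i'$,*
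$$\Big|\frac{\|\Gamma_i-\Gamma_{i'}\|_F^2}{2M}-\lambda_g\beta_{ii'}\Big|\le2\eta\lambda_g.$$

We condition on this event. Pieces of different copies are now kept apart by the shifts $p_i$ at small scales and by their covariances at large scales.

**Lemma 13** *For $g<T$, let $h_g$ be the largest average distance between level-$g$ siblings. If $j_0$ is large and $c$ is small, then every other pair of distinct level-$g$ pieces in the instance has average distance more than $(1+2c/j)h_g$.*

**Proof** [Proof of Theorem 7] *The run is forced.* Consider a $(1+c/j)$-run. Suppose every current cluster is a piece, and the lowest level present is $g<T$. The sibling of a current level-$g$ cluster is also current, so the separation is at most $h_g$.

Take two current clusters that are not level-$g$ siblings. Both are unions of level-$g$ pieces, and no such piece of one is the sibling of a piece of the other. By Lemma 13 and averaging, their distance exceeds $(1+2c/j)h_g$. So the next merge joins two siblings. By induction, the run reaches the clustering consisting of the sets $A_i$.

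*The next merge reveals the answer.* At level $T$ we have $\|w\|\le1/2$. Put $\beta=2-e^{-1}/2$.

If $\|z_i-z_{i'}\|_1\le\alpha$, then $\beta_{ii'}\le\beta$, and Lemmas 11 and 12 give
$$\mathrm{Avg}(A_i,A_{i'})^2\le H_T+1+\lambda_T(\beta+2\eta).$$
If $\|z_i-z_{i'}\|_1>(1+\theta)\alpha$, then $\beta_{ii'}\ge\beta+6\eta$, and
$$\mathrm{Avg}(A_i,A_{i'})^2\ge H_T-1+\lambda_T(\beta+4\eta).$$
Both bounds are $\Theta(j)$ and they differ by at least $2$. For small $c$, the two average distances therefore differ by a factor greater than $1+2c/j$.

If a pair at Hamming distance at most $\alpha$ exists, it is retained with probability $1-o(1)$. The next merge then joins sets $A_i,A_{i'}$ with $\|z_i-z_{i'}\|_1\le(1+\theta)\alpha$. We test this inequality for each of the at most $N/2$ pairs $A_i,A_{i'}$ with a common parent in the tree, and accept if one passes. A no-instance is never accepted.

*Size.* The dimension is $D+2d'\le3d'$. For large $C'$ and $N$,
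$$T\le qj^2/C'+O(j\log\log N)\le\gamma\log_2N,$$
so there are at most $N2^T\le N^{1+\gamma}$ points. In the original units, all distances lie between $\sqrt8$ and $O(j2^{k^*})=O(2^T)$.

Finally, compute the coordinates only to $O(\log N)$ bits, moving each point by at most $c/(10j)$. Average distances between disjoint sets change by a factor within $1\pm c/(5j)$. All the ratios above remain greater than $1+c/j$. ∎

**Proof** [Lower bound in Theorem 2] Use the construction with $\theta=\gamma=1$, $j=\lfloor\sqrt{\log N}\rfloor$ and arbitrary $z_i$. It fits in $\mathbb R^d$ for some $N=2^{\Omega(d^2)}$. With positive probability, the event of Lemma 12 holds and at least $N/2$ indices are retained.

Let $t$ be the separation of the clustering $\{A_i\}$. By Lemma 13, all earlier clusterings of an exact run have smaller separation, so $\mathcal C_t=\{A_i\}$. In level-$T$ units, the centroids are within $1/2$ of one another, while $t=\Theta(\sqrt j)$. ∎

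**Proof** [Proof of Corollary 8] Assume $\delta<1/2$. Take $\theta$ from Theorem 1 for $\delta/2$, and choose $\gamma$ with $(1+\gamma)(3/2-\delta)<3/2-\delta/2$. Take $C,c,j_0$ from Theorem 7 and put $\epsilon_0=\min\{1,c/(j_0+1)\}$.

Given $N$, set $n=\lceil N^{1+\gamma}\rceil$ and $j=\lfloor\min\{c/\epsilon(n),\sqrt{\log N}\}\rfloor$. Then $j\ge j_0$ for large $N$, and $\epsilon(n)\le c/j$. The instance has dimension $O(\max\{\epsilon\log n,\sqrt{\log n}\})$, which is at most $d(n)$ if $\kappa_0$ is large.

Pad with zero coordinates. Pad to $n$ points along a line, keeping the new points three diameters away from the instance and from each other. They cannot merge until the instance is a single cluster. An $O(n^{3/2-\delta})$ time algorithm would now contradict Theorem 1. ∎

## 6. Conclusions and Future Work

Under OVH, and for $2^{-\mathrm{polylog}\,n}\le\epsilon=o(1)$, the boundary of almost linear time Euclidean average-linkage is $d\cdot\min\{d,1/\epsilon\}=\Theta(\log n)$.

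Three questions remain. Just above the threshold, we do not know where the true exponent lies between $3/2$ and $2$. Our algorithm distinguishes competing merges only up to the chosen precision, since deciding exact ties means comparing sums of square roots. Finally, our constants are large, and we have not tested whether the algorithm is useful in practice.

## References

A. Abboud, V. Cohen-Addad, and H. Houdrouge. Subquadratic high-dimensional hierarchical clustering. In *NeurIPS*, 2019.

A. Abboud, V. Cohen-Addad, and P. N. Klein. New hardness results for planar graph problems in P and an algorithm for sparsest cut. In *STOC*, 2020.

S. Bartlmae. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611, 2026.

M. Bateni, L. Dhulipala, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. It's hard to HAC with average linkage! In *ICALP*, 2024.

M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

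J. L. Bentley and M. I. Shamos. Divide-and-conquer in multidimensional space. In *STOC*, 1976.

L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, and J. Shi. Hierarchical agglomerative graph clustering in nearly-linear time. In *ICML*, 2021.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 1987.

Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. In *ITCS*, 2019. Full version: arXiv:1812.00901.

D. Krznaric and C. Levcopoulos. Optimal algorithms for complete linkage clustering in $d$ dimensions. *Theoret. Comput. Sci.*, 286, 2002.

E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30, 2000.

T. Lavastida, K. Lu, B. Moseley, and Y. Wang. Scaling average-linkage via sparse cluster embeddings. In *ACML*, 2021.

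M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. Müllner. fastcluster: Fast hierarchical, agglomerative clustering routines for R and Python. *J. Stat. Softw.*, 53(9), 2013.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 1938.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 143, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Analysis of the Algorithm

We prove Theorem 5 by bounding the cost of one phase $h$ of Algorithm 1.

### A.1. High Accuracy

Replace $\epsilon$ by $\min\{\epsilon,c_0/d\}$. By Lemma 6, Theorem 2 then applies to the run. We first record the form of the multipole method that we need.

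**Lemma 14** *There is an $F=(d+\log(n/\epsilon))^{O(d)}$ for which the following holds. A table for a cluster $A$ can be built in time $F|A|$. From the tables of disjoint clusters $A$ and $B$, one can compute $\mathrm{Avg}(A,B)$ to within $\epsilon/4$ in time $F|A|$.*

**Proof** Use $O(\log(nd))$ nested dyadic grids, with sides ranging from below $1/(100d^2)$ to above $\Delta$. Call two cells of one grid *far* if their integer indices differ by more than $5d$ in some coordinate. Children of far cells are far.

Two distinct input points $x,y$ lie in far cells of the finest grid, but not of the coarsest. So there is exactly one grid in which their cells are far and the parents of those cells are not. Call such cells *partners*. A cell has $O(d)^d$ partners.

Write $x-y=w+u$, where $w$ is the difference between the centers of the partner cells. Then $\|u\|\le\|w\|/5$, and
$$\|x-y\|=\|w\|\sqrt{1+z},\qquad z=\frac{2\langle w,u\rangle+\|u\|^2}{\|w\|^2},\qquad|z|\le\tfrac12.$$
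Truncate the binomial series at degree $p=O(\log(n/\epsilon))$. The error is at most $2\Delta\cdot2^{-p}\le\epsilon/4$. What remains is a polynomial of degree $2p$ in the offsets of $x$ and $y$ from their cell centers.

For each cell meeting $A$, the table stores the sum over the points of $A$ in that cell of every monomial of degree at most $2p$ in the offset. The sum of the polynomial over a pair of partner cells is a bilinear form in these entries, with at most $(2p+1)^{2d}$ terms. We add these forms over all cells meeting $A$ and all their partners. ∎

Let $\mathcal H$ be the family of all clusters that exist at some time during phase $h$.

**Lemma 15** *A ball of radius $Rh$ contains the centroids of at most $2(1+2R+6\ln n)^dK(h)$ members of $\mathcal H$. The centroids of all members containing a given input point lie in one ball of radius $3h\ln n$.*

**Proof** By Lemma 6, each member is assembled from clusters of $\mathcal C_h$ by merges of value at most $3h$. When $A$ merges with $B$, (1) shows that its centroid moves by at most
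$$3h\frac{|B|}{|A|+|B|}\le3h\ln\frac{|A|+|B|}{|A|}.$$
These bounds telescope. So the centroid of a member is within $3h\ln n$ of the centroid of every cluster of $\mathcal C_h$ inside it. This proves the second claim.

The members in the first claim form a laminar family over at most $(1+2R+6\ln n)^dK(h)$ clusters of $\mathcal C_h$. A laminar family has at most twice as many sets as ground elements. ∎

Store the current centroids in a grid of side $3h$, and the estimates in a heap. When a cluster $A$ appears, either at the start of the phase or by a merge, build its table. Then estimate its distance to every current cluster whose centroid lies in the $3^d$ surrounding cells. Delete the estimates of a cluster when it is merged. Lemma 14 gives (E1), and (1) gives (E2).

By Lemma 15 and Theorem 2, there is a $K'=2^{O(d^2)}\log^{O(d)}n$ such that each $A$ makes at most $K'$ estimates and each point lies in at most $K'$ members of $\mathcal H$. Up to logarithmic factors, the phase costs
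$$\sum_{A\in\mathcal H}K'F|A|\le K'^2Fn.$$
This proves the first bound in Theorem 5. ∎

### A.2. Moderate Accuracy

Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. By comparing volumes, for $R\ge1$ a ball of radius $Rr$ contains $O(R)^d$ points of the lattice $(r/\sqrt d)\mathbb Z^d$. Rounding to this lattice moves a point by at most $r/2$.

**Snapshots:** Each current cluster $A$ has a *snapshot* $A^\circ\subseteq A$, equal to $A$ at the start of the phase. Suppose $A$ merges with $B$, where $|A|\ge|B|$. The union inherits $A^\circ$ if $|A\cup B|\le(1+\eta)|A^\circ|$, and otherwise becomes its own snapshot. By (2),
$$|\mathrm{Avg}(A,y)-\mathrm{Avg}(A^\circ,y)|\le3\eta h\quad\text{for all }y.\tag{4}$$

When a merge creates a snapshot, at least an $\eta/2$ fraction of its points were absorbed since the previous snapshot, each on the smaller side of a merge. Charge its size to those merges. No merge is charged twice, and the smaller sides of all merges have total size $O(n\log n)$. So the snapshots of a phase have total size $O(n\log n/\eta)$.

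**Prototypes:** Ignore any snapshot with $\mathrm{Dev}(A^\circ)>8h$. For every other snapshot, round its centroid to a *site* $o\in(h/\sqrt d)\mathbb Z^d$. Then $\mathrm{Avg}(A^\circ,o)\le9h$.

Let $Y_o$ be the set of points of $(\eta h/\sqrt d)\mathbb Z^d$ within $2h/\eta$ of $o$. It has size $O(\eta^{-2})^d$. Tabulate $\mathrm{Avg}(A^\circ,y)$ for $y\in Y_o$.

Each site keeps a list of *prototypes*, initially empty. Assign $A^\circ$ to a prototype $P$ at $o$ such that
$$|\mathrm{Avg}(A^\circ,y)-\mathrm{Avg}(P,y)|\le\eta(h+\|y-o\|)\quad\text{for all }y\in Y_o.$$
If there is none, $A^\circ$ becomes a new prototype. By Lemma 3(b), each site has at most $2^{O(d/\eta)}$ prototypes.

A current cluster $A$ uses the prototype $P$ of its snapshot. We claim that
$$|\mathrm{Avg}(A,y)-\mathrm{Avg}(P,y)|=O(\eta)\,(h+\|y-o\|)\quad\text{for all }y\in\mathbb R^d.\tag{5}$$
By (4) it suffices to prove this for $A^\circ$. If $\|y-o\|\le h/\eta$, round $y$ to $Y_o$ and use that both averages are $1$-Lipschitz in $y$. Otherwise, both averages are within $9h\le9\eta\|y-o\|$ of $\|y-o\|$.

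**Estimates:** Call two prototypes, possibly equal, *adjacent* if their sites are within $5h$. If $\mathrm{Avg}(A,B)\le3h$, then $\mathrm{Avg}(A^\circ,B^\circ)\le4h$ by (4). By (1), neither snapshot is ignored and their prototypes are adjacent.

Conversely, suppose $A$ and $B$ have adjacent prototypes $P$ and $P'$. All four sets have average distance $O(h)$ from both sites. Averaging (5) twice gives $|\mathrm{Avg}(A,B)-\mathrm{Avg}(P,P')|=O(\eta h)$.

When $P'$ is created, estimate $\mathrm{Avg}(P,P')$ for each adjacent $P$ as follows. Let $o$ be the site of $P$. For each $y\in P'$, take the table value of $P$ at the rounding of $y$ if $\|y-o\|\le h/\eta$, and take $\|y-o\|$ otherwise. By the two cases used for (5), the mean of these values is within $O(\eta h)$ of $\mathrm{Avg}(P,P')$. Use this mean as the estimate for every pair of clusters assigned to $P$ and $P'$. Then (E1) and (E2) hold.

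**Running Time:** Each prototype lists the current clusters assigned to it. A heap holds the adjacent pairs of prototypes that represent at least one pair of distinct current clusters. A merge changes at most three lists, and so causes $2^{O(d/\eta)}$ heap updates. Processing a snapshot takes time $2^{O(d/\eta)}|A^\circ|$, up to logarithmic factors. The phase therefore costs $2^{O(d/\epsilon)}n\log^{O(1)}n$. This proves the second bound in Theorem 5. ∎

## Appendix B. Proofs for the Hard Instances

**Proof of [Lemma 9]** Draw the $u_s$ independently from $N(0,I_a/a)$, and let $a\to\infty$. The norm conditions fail with total probability $qe^{-\Omega(a)}$.

A combination with $k\ge2$ nonzero coefficients has squared norm distributed as $(k/a)\chi_a^2$. By the Chernoff bound, it is below $1.7$ with probability at most $(xe^{1-x})^{a/2}$, where $x=1.7/k$.

Let $k_0=5\cdot16^\Lambda$. For $k\ge k_0$ this probability is at most $4^{-q}$, and there are at most $3^q$ combinations. For $k<k_0$ it is $e^{-\Omega(a)}$, and there are at most $(2q+1)^{k_0}$ combinations. The total failure probability tends to zero. ∎

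**Proof of [Lemma 10]** Consider a $\{0,\pm1\}$-combination of generators from blocks $k$ and higher. We claim that its squared norm is at least $0.99$ if it has a nonzero coefficient, and at least $1.7$ if it has two. For $k=0$ the bounds are $1$ and $2$.

Look at one copy of $\mathbb R^a$ with a nonzero coefficient. If its nonzero coefficients all lie in one block, Lemma 9 applies. Otherwise its highest nonzero block is some $k'\ge k+b$, and its component has norm at least
$$2^{k'-k}\big(0.99-1.01q\cdot2^{1-b}\big)\ge2^{k'-k-1}\ge2.$$
Different copies are orthogonal, which proves the claim for $k\ge1$. For $k=0$, each such copy contributes at least $3.96$ to the squared norm, and each basis vector contributes $1$.

The centroid of a level-$g$ piece is given by the terms $t>g$ of $x(\sigma)$. For siblings, only the two coefficients of $v_{g+1}$ differ, so $\|w\|^2=8\|v_{g+1}\|^2$.

For other pairs, let $t\ge g+2$ be the largest index at which the fixed signs differ. The coefficient of $v_t$ differs in both halves, and that of $v_{t-1}$ differs in exactly one. By the claim, $\|w\|^2\ge4(0.99+1.7)=10.76$, and $\|w\|^2\ge4(1+2)=12$ at scale $0$. ∎

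**Proof of [Lemma 11]** All of block $k-1$ contributes to $\Sigma$, and the blocks shrink geometrically. Also, $\Sigma$ is block diagonal, with trace at most $1.35q$ on each copy of $\mathbb R^a$. Together with $\|\Gamma\|_F^2\ge(\operatorname{tr}\Gamma)^2/D$, this gives
$$j/5\le\operatorname{tr}\Sigma\le1.35qj,\qquad\|\Gamma\|_{op}=O(1),\qquad\|\Gamma\|_F^2=\Theta(j).\tag{6}$$

Before $L_i$ is applied, a uniform point of a piece minus its centroid is
$$\Big(\sum_{t\le g}\sigma_tv_t,\ \ \sum_{t\le g}\sigma_t\sigma_{t+1}v_t\Big),$$
with $\sigma_{g+1}$ fixed. We need two facts about this vector.

First, its covariance is $\Gamma$ plus off-diagonal blocks $\sigma_{g+1}v_gv_g^\top$. This correction has trace zero and Frobenius norm $O(1)$.

Second, the variance $\nu$ of its squared norm depends only on $g$. Indeed, negating $\sigma_1,\dots,\sigma_{g+1}$ negates the first half and fixes the second. Within each half the coefficients are independent uniform signs, so the squared norm of that half has variance $2\sum_{t\ne t'}\langle v_t,v_{t'}\rangle^2\le2\|\Sigma\|_F^2$. Hence $\nu=O(j)$.

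Now let $x$ and $y$ be independent uniform points of $X$ and $Y$, each with its centroid subtracted. Write $\|x-y+w\|^2=M_w+R$, where $M_w=M+\|w\|^2$ and
$$R=R_0+2\langle w,x-y\rangle,\qquad R_0=(\|x\|^2-\operatorname{tr}\Gamma)+(\|y\|^2-\operatorname{tr}\Gamma)-2\langle x,y\rangle.$$
Then $\mathbb ER=0$, and the three terms of $R_0$ are uncorrelated. By the two facts and (6),
$$\begin{aligned}\mathbb ER_0^2&=2\nu+4\operatorname{tr}(\Gamma_i\Gamma_{i'})+O(\sqrt j)\\&=2\nu+4\|\Gamma\|_F^2-2\|\Gamma_i-\Gamma_{i'}\|_F^2+O(\sqrt j).\end{aligned}\tag{7}$$
This is $O(j)$. Since $\mathbb E\langle w,x-y\rangle^2=O(\|w\|^2)$, Cauchy–Schwarz gives
$$\mathbb ER^2=\mathbb ER_0^2+O(\sqrt j\|w\|+\|w\|^2)=O(M_w).$$

The variable $R$ is a polynomial of degree at most $4$ in independent signs, so Bonami's lemma gives $\mathbb E|R|^3=O(M_w^{3/2})$. Uniformly for $u\ge-1$ we have $\sqrt{1+u}=1+u/2-u^2/8+O(|u|^3)$. Taking $u=R/M_w$,
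$$\mathrm{Avg}(X,Y)=\sqrt{M_w}-\frac{\mathbb ER^2}{8M_w^{3/2}}+O(1/M_w).$$
Squaring,
$$\mathrm{Avg}(X,Y)^2=M_w-\frac{\mathbb ER^2}{4M_w}+O(j^{-1/2})=M+\|w\|^2-\frac{\mathbb ER_0^2}{4M}+O\Big(\frac{1+\|w\|^2}{\sqrt j}\Big).$$
Substituting (7) proves the lemma, with $H_g=M-(\nu/2+\|\Gamma\|_F^2)/M=M-O(1)$. ∎

**Proof of [Lemma 12]** Set $\lambda_g=\zeta^2\|\Gamma\|_F^2/M$, which is $O(1)$ by (6). Since $k\ge2$, block $k-1$ uses $j$ copies of $\mathbb R^a$, and $\Sigma$ has trace at least $0.99q/4$ on each. Hence $\|\Sigma\|_F^2\ge j(0.99q/4)^2/a$, and
$$\lambda_g=\frac{\zeta^2\|\Sigma\|_F^2}{2\operatorname{tr}\Sigma}\ge\frac{\zeta^2\Lambda}{50}\ge\frac2\eta.$$

Fix $g$ and $i\ne i'$, before any index is discarded. The quantity $\|(G_i-G_{i'})\Gamma\|_F^2$ is a quadratic form in the entries of $G_i-G_{i'}$, with matrix $Q=I_{d'}\otimes\Gamma^2$ and mean $\beta_{ii'}d'\|\Gamma\|_F^2$. By (6), $\|Q\|_{op}=O(1)$ and $\|Q\|_F^2=O(d'j)$. The Hanson–Wright inequality gives
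$$\Big|\,\|(Z_i-Z_{i'})\Gamma\|_F^2-\beta_{ii'}\zeta^2\|\Gamma\|_F^2\Big|\le\eta\zeta^2\|\Gamma\|_F^2,\tag{8}$$
except with probability $2e^{-\Omega(d'j)}$. For large $C'$ this is at most $N^{-3}$. There are $N^{2+o(1)}$ choices of $(g,i,i')$, so (8) holds for all of them with probability $1-o(1)$.

For a retained index, $\|Z_i\|_{op}\le C_0\zeta$ and $\|(I_D-Z_i^\top Z_i)^{1/2}-I_D\|_{op}\le C_0^2\zeta^2$. Multiplying out $L_i\Gamma L_i^\top$ gives
$$\Big\|\Gamma_i-\begin{pmatrix}\Gamma&\Gamma Z_i^\top\\Z_i\Gamma&0\end{pmatrix}\Big\|_F\le C_2\zeta^2\|\Gamma\|_F$$
for an absolute constant $C_2$. So $\|\Gamma_i-\Gamma_{i'}\|_F$ is within $2C_2\zeta^2\|\Gamma\|_F$ of $\sqrt2\,\|(Z_i-Z_{i'})\Gamma\|_F$.

Squaring and using (8), the ratio $\|\Gamma_i-\Gamma_{i'}\|_F^2/(2\zeta^2\|\Gamma\|_F^2)$ is within $\eta+C_3\zeta$ of $\beta_{ii'}$, for an absolute constant $C_3$. Choosing $C_1\ge C_3$ completes the proof. ∎

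**Proof of [Lemma 13]** There are four cases. In each we show that the ratio to $h_g$ is $1+\Omega(1/j)$.

*Different copies, $k\le1$.* Here $g+1\le(q+1)j$. In the original units, the union of two siblings has diameter at most $2\sqrt2\sum_{t\le g+1}\|v_t\|\le6(q+1)j=\rho/2$. Points of different copies are at distance at least $\rho$.

*Same copy, $k\ge1$.* For large $j$, Lemmas 10 and 11 give $h_g^2\le H_g+9$, while non-siblings have squared average distance at least $H_g+10$. Recall that $H_g=\Theta(j)$.

*Different copies, $k\ge2$.* By Lemma 12, the covariance term in Lemma 11 is at least $\lambda_g(3/2-2\eta)\ge60$. So the squared average distance is at least $H_g+10$, whatever $w$ is.

*Same copy, $k=0$.* Let $\sigma$ and $\tau$ be the sign vectors of independent uniform points of the two pieces, and put $\delta_t=\sigma_t\tau_t$. The vectors $v_1,\dots,v_g$ are orthonormal and orthogonal to all later generators. So the squared distance between the two points is
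$$\|w\|^2+4\sum_{t\le g}\big(\mathbf 1[\delta_t=-1]+\mathbf 1[\delta_t\ne\delta_{t+1}]\big).$$
Here $\delta_1,\dots,\delta_g$ are independent uniform signs and $\delta_{g+1}$ is fixed.

For siblings, $\|w\|^2=8$ and $\delta_{g+1}=-1$, and the expression is at most $8j$. For non-siblings, $\|w\|^2\ge12$. Changing $\delta_{g+1}$ has no effect if $g=0$, and otherwise changes the expression by $+4$ or $-4$ with equal probability.

Couple the two situations by using the same $\delta_1,\dots,\delta_g$. The non-sibling value is never smaller, and is larger by at least $4$ with probability at least $1/2$. Its average distance therefore exceeds $h_g$ by at least $\tfrac12(\sqrt{8j+4}-\sqrt{8j})$. Since $h_g\le\sqrt{8j}$, this is $\Omega(h_g/j)$. ∎
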